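\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.4cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}

\title{\bf A short stability proof for a linear system coupling\\
a wave equation with a fast heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arias, Cerpa and Marx studied a boundary-damped wave equation coupled, through
the boundary, to a heat equation with time scale $\eps$. We give a short proof
of their three main theorems, under an explicit small-gain condition which is
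weaker than their hypotheses. These are well-posedness and exponential stability
for every $\eps>0$, decay estimates which are uniform for small $\eps$, and a
Tikhonov estimate for initial data which are suitably small with $\eps$. The
proof uses a single Lyapunov functional, in which the heat energy is weighted by
the inverse of the steady profile, and one bound on Fourier coefficients.
\end{abstract}

\section{Introduction}

Systems made of a heat equation and a wave equation appear in thermoelasticity
and in fluid--structure interaction, see for instance \cite{ZZ}. Their control
is an active subject, and we refer to \cite{DLM,LPT} for recent results on
cascades.

When one component of a coupled system is much faster than the other, the
singular perturbation method replaces the system by two uncoupled ones, a slow
\emph{reduced order system} and a fast \emph{boundary-layer system}. For ODEs
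this is justified by Tikhonov's theorem \cite{KKO}. In infinite dimension, we
mention \cite{TPG} for hyperbolic systems, \cite{CP} for a wave equation coupled
with an ODE, \cite{Marx} for a slow ODE coupled with an abstract fast system,
and \cite{Krstic} for a pair of PDEs in different space dimensions.

This paper concerns the system introduced by Arias, Cerpa and Marx in
\cite{ACM}. For $x\in(0,1)$ and $t>0$, it reads
\begin{equation}\label{system}
\begin{cases}
u_{tt}=u_{xx},\qquad u(0,t)=0,\qquad u_x(1,t)=-au_t(1,t)+bp(0,t),\\
\eps p_t=p_{xx},\qquad p_x(0,t)=cp(0,t),\qquad p_x(1,t)=du(1,t),\\
(u,u_t,p)|_{t=0}=(u_0,u_1,p_0),
\end{cases}
\end{equation}
where $a,c,\eps>0$ and $b,d\in\mathbb R$. Set
\[
h(x)=x+\frac1c,\qquad k=\frac{bd}{c}.
\]
For $\eps=0$ the heat equation gives $p=du(1,t)h$. Hence the reduced order
system is
\begin{equation}\label{reduced}
\begin{cases}
\bar u_{tt}=\bar u_{xx},\qquad \bar u(0,t)=0,\qquad
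\bar u_x(1,t)=-a\bar u_t(1,t)+k\bar u(1,t),\\
(\bar u,\bar u_t)|_{t=0}=(\bar u_0,\bar u_1),
\end{cases}
\end{equation}
and the boundary-layer system, in the time $\tau=t/\eps$, is
\begin{equation}\label{layer}
\bar p_\tau=\bar p_{xx},\qquad \bar p_x(0,\tau)=c\bar p(0,\tau),\qquad
\bar p_x(1,\tau)=0,\qquad \bar p|_{\tau=0}=\bar p_0 .
\end{equation}

All function spaces are real and taken over $(0,1)$. We write $\norm{\cdot}$ and
$(\cdot,\cdot)$ for the norm and the inner product of $L^2=H^0$, and
\[
H^1_L=\{u\in H^1: u(0)=0\},\qquad H=H^1_L\times L^2,\qquad \cH=H\times L^2 .
\]
Our hypothesis is that, for some $\mu>0$,
\begin{equation}\label{H}\tag{H}
2(1-a)^2e^{2\mu}\le(1+a)^2
\qquad\text{and}\qquad
\gamma:=\mu-2k^2(1+e^{2\mu})>0 .
\end{equation}
Throughout the paper we fix a rate $\sigma\in(0,\gamma/2)$. The letter $C$
denotes constants which depend only on $a,b,c,d,\mu,\sigma$. We can now state
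the results.

\begin{theorem}\label{thm:any}
Assume \eqref{H} and let $\eps>0$. For every $(u_0,u_1,p_0)\in\cH$, system
\eqref{system} has a unique mild solution $(u,u_t,p)\in C([0,\infty);\cH)$.
The origin is exponentially stable in $\cH$, with constants which may depend on
$\eps$.
\end{theorem}

\begin{theorem}\label{thm:small}
Assume \eqref{H}. There exist $\eps^*\in(0,1]$ and $C>0$ such that, for all
$\eps\in(0,\eps^*)$, $j\in\{0,1\}$ and $(u_0,u_1,p_0)\in H\times H^j$, the
solution to \eqref{system} is continuous with values in $H\times H^j$ and
\[
\norm{(u(t),u_t(t),p(t))}_{H\times H^j}\le
Ce^{-\sigma t}\norm{(u_0,u_1,p_0)}_{H\times H^j},\qquad\forall t\ge0 .
\]
\end{theorem}

\begin{theorem}\label{thm:tikhonov}
Assume \eqref{H}, and let $\eps\in(0,\eps^*)$ and $K>0$. Suppose that
$(u_0,u_1,p_0)$ and $(\bar u_0,\bar u_1,\bar p_0)$ belong to $\cH$ and satisfy
\begin{equation}\label{smallness}
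\begin{gathered}
\norm{(u_0-\bar u_0,u_1-\bar u_1)}_H+\norm{p_0-\bar p_0-du_0(1)h}\le K\eps^{3/2},\\
\norm{(\bar u_0,\bar u_1)}_H\le K\eps^{3/2},\qquad \norm{\bar p_0}\le K\eps .
\end{gathered}
\end{equation}
Then the mild solutions to \eqref{system}, \eqref{reduced} and \eqref{layer}
satisfy, for all $t\ge0$,
\[
\norm{(u(t)-\bar u(t),u_t(t)-\bar u_t(t))}_H
+\norm{p(t)-\bar p(t/\eps)-d\bar u(1,t)h}\le CK\eps^{3/2}e^{-\sigma t}.
\]
\end{theorem}

\begin{remark}\label{rem:compare}
These statements contain the three main theorems of \cite{ACM}. The standing
hypotheses of that paper include $a,c>0$ and
\begin{equation}\label{S1}
0<\mu\le\ln\frac{1+a}{\sqrt2\,\abs{1-a}},\qquad
1+2(\sinh\mu+2\cosh\mu)b^2\le c,\qquad d^2\le4\mu e^{-\mu}.
\end{equation}
With $F(\mu)=2\sinh\mu+10\cosh\mu$, its Theorems 4 and 6 assume in addition,
among other conditions,
\begin{equation}\label{S2}
k^2\le\frac{\mu e^{-\mu}}{F(\mu)},\qquad\text{respectively}\qquad
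\frac{\pi^2+2}{4}+F(\mu)b^2\le c\ \text{ and }\ d^2\le\mu e^{-\mu}.
\end{equation}
Lemma \ref{lem:parameters} checks that \eqref{S1} implies \eqref{H}, and that
either alternative in \eqref{S2} then allows the choice $\sigma=\mu/4$. Therefore:
\begin{itemize}
\item Theorem \ref{thm:any} gives \cite[Theorem 1]{ACM}, without the further
restrictions on $c$ and $d$ imposed there for stability.
\item Theorem \ref{thm:small} gives both parts of \cite[Theorem 4]{ACM}, with
the same rate $\mu/4$.
\item Theorem \ref{thm:tikhonov} gives \cite[Theorem 6]{ACM}, whose assumptions
on the data imply \eqref{smallness}. The rate $\mu/8$ becomes $\mu/4$, and the
error $O(\eps)$ on $p$ becomes $O(\eps^{3/2})$.
\end{itemize}
\end{remark}

\begin{remark}
Three points in the statements of \cite{ACM} need interpretation. First, the
endpoints $2\pm\sqrt3$ of the interval for $a$ are printed in reverse order; of
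that condition we only use $a>0$. Second, the condition $u_0(0)=0$ is sometimes
implicit, and it is necessary for continuity in $H^1$. Third, the last estimate
of \cite[Theorem 6]{ACM} is printed with $\bar u_t(1,t)$ in place of
$\bar u(1,t)$. This is a misprint. The proof there estimates the expression with
$\bar u(1,t)$, and for $d\ne0$ the printed version fails at $t=0$, since
\eqref{smallness} puts no bound on $\bar u_1(1)$.
\end{remark}

The only earlier proof that we know is the one in \cite{ACM}. For small $\eps$
it works with the unknown $p-du(1,t)h$, whose equation contains the trace
$u_t(1,t)$. This leads to an observability inequality for that trace, to two
further composite Lyapunov functionals, and to the study of an error system.
We never differentiate $u(1,t)$, and none of these steps is needed. Instead, we
measure the heat component by $\int_0^1p^2/h\,dx$. One integration by parts then
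controls $p(0,t)$ by the flux $p_x(1,t)$ with exactly the static gain $1/c$,
whatever the value of $\eps$. This closes the loop and gives the decay of $u$.
After that, $p$ solves a heat equation with a known decaying flux, and its
Fourier coefficients give all the remaining estimates.

The tools have known origins. The wave functional is the one used in \cite{ACM},
where it is taken from \cite{SCK}; see also \cite{CAB}. Adding to it $\eps$
times a heat energy, and proving maximality by inverting the generator, also
follow \cite{ACM}. Dividing by a positive steady state is the idea behind
relative entropy inequalities \cite{MMP}. Karafyllis and Krstic use related
weights, in the sup norm, in their small-gain analysis of other
hyperbolic--parabolic loops \cite{KK18}. The comparison of Fourier coefficients
with those of the steady profile is their method in \cite{KK16}. Our
contribution is to combine these tools for \eqref{system}.

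In Section \ref{sec:any} we build the Lyapunov functional and prove Theorem
\ref{thm:any}. Section \ref{sec:small} treats the two subsystems and proves
Theorem \ref{thm:small}, and Section \ref{sec:tikhonov} deduces Theorem
\ref{thm:tikhonov}. Section \ref{sec:conclusion} contains final comments, and
the appendix collects some elementary inequalities. Hypothesis \eqref{H} is in
force in Sections \ref{sec:any}--\ref{sec:tikhonov}.

\section{Well-posedness and stability for any $\eps$}\label{sec:any}

\subsection{Energy inequalities}

For $(u,v)\in H$ and $p\in L^2$, define
\[
V(u,v)=\int_0^1\Big(e^{\mu x}(v+u_x)^2+e^{-\mu x}(v-u_x)^2\Big)dx,
\qquad W(p)=\int_0^1\frac{p^2}{h}\,dx .
\]
These are squares of Hilbert norms, equivalent to the usual norms of $H$ and
$L^2$. We denote by $\langle\cdot,\cdot\rangle_V$ the inner product associated
with $V$. For $p\in H^1$ we also set
\[
D(p)=z(0)^2+2\int_0^1hz_x^2\,dx,\qquad\text{where } z=p/h .
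\]
Since $z(0)=cp(0)$, we have $c^2p(0)^2\le D(p)$. By the Cauchy--Schwarz
inequality (see Lemma \ref{lem:CS}),
\begin{equation}\label{CS}
u(1)^2\le\frac{\cosh\mu}{2}\,V(u,v),\qquad
\kappa W(p)\le D(p),\qquad\text{with }\kappa=\frac{4c}{(c+2)^2}.
\end{equation}

\begin{lemma}\label{lem:wave}
If $u\in H^2\cap H^1_L$ and $v\in H^1_L$, then
\[
2\langle(v,u_{xx}),(u,v)\rangle_V\le-\mu V(u,v)+8e^\mu\big(u_x(1)+av(1)\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $R=v+u_x$, $L=v-u_x$ and $g=u_x(1)+av(1)$. As $R(0)^2=L(0)^2$, the
left-hand side equals
\[
\int_0^1\Big(e^{\mu x}(R^2)_x-e^{-\mu x}(L^2)_x\Big)dx
=-\mu V(u,v)+e^\mu R(1)^2-e^{-\mu}L(1)^2 .
\]
Moreover $(1+a)R(1)=(1-a)L(1)+2g$. The first condition in \eqref{H} and $a>0$
therefore give
\[
R(1)^2\le\frac{2(1-a)^2}{(1+a)^2}L(1)^2+\frac{8g^2}{(1+a)^2}
\le e^{-2\mu}L(1)^2+8g^2 .\qedhere
\]
\end{proof}

The next lemma is the reason for the weight $1/h$.

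\begin{lemma}\label{lem:heat}
If $p\in H^2$ and $p_x(0)=cp(0)$, then
\[
2\int_0^1\frac{p\,p_{xx}}{h}\,dx\le p_x(1)^2-D(p).
\]
\end{lemma}

\begin{proof}
With $z=p/h$ we have $p_x=z+hz_x$, so that
\[
2\int_0^1zp_{xx}\,dx=\big[2zp_x\big]_0^1-2\int_0^1z_x(z+hz_x)\,dx
=\big[2zp_x-z^2\big]_0^1-2\int_0^1hz_x^2\,dx .
\]
At $x=1$ we use $2zp_x-z^2\le p_x^2$. At $x=0$ we have $p_x=cp=z$, hence
$2zp_x-z^2=z^2$.
\end{proof}

\subsection{Well-posedness and stability}

We use the Lumer--Phillips theorem \cite[Section 1.4]{Pazy} in the following
form.
\begin{itemize}
\item[(LP)] Let $A$ be a linear operator in a Hilbert space $X$, with a bounded
inverse defined on all of $X$. Suppose that $\omega\ge0$ and
$\langle AY,Y\rangle_X\le-\omega\norm{Y}_X^2$ on the domain of $A$. Then this
domain is dense, and $A$ generates a $C_0$-semigroup with
$\norm{e^{tA}}_{\mathcal L(X)}\le e^{-\omega t}$.
\end{itemize}
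The usual range condition holds because $\lambda-A=-(I-\lambda A^{-1})A$ is onto
for small $\lambda>0$. The rate follows by differentiating $\norm{e^{tA}Y}_X^2$
for $Y$ in the domain. As usual, mild solutions are the orbits of the semigroup,
and strong solutions are those which start in the domain.

The operator associated with \eqref{system} is
$A_\eps(u,v,p)=(v,u_{xx},\eps^{-1}p_{xx})$. Its domain consists of the
$(u,v,p)\in(H^2\cap H^1_L)\times H^1_L\times H^2$ such that
\[
u_x(1)+av(1)=bp(0),\qquad p_x(0)=cp(0),\qquad p_x(1)=du(1).
\]
Let $m=8e^\mu b^2/c^2$. Then $\mu-\frac12md^2\cosh\mu=\gamma>2\sigma$, so we can
fix $\theta>m$, independent of $\eps$, such that
$\mu-\frac12\theta d^2\cosh\mu\ge2\sigma$. Our Lyapunov functional is
\[
E(u,v,p)=V(u,v)+\theta\eps W(p).
\]
For each $\eps>0$ it is the square of an equivalent Hilbert norm on $\cH$, whose
inner product we denote by $\langle\cdot,\cdot\rangle_E$.

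\begin{proposition}\label{prop:generator}
Let $\eps_1=(\theta-m)\kappa/(2\sigma\theta)$. For every $\eps>0$, the operator
$A_\eps$ generates a $C_0$-semigroup on $\cH$, and
\begin{equation}\label{decay}
E(e^{tA_\eps}Y)\le e^{-2\sigma\min\{1,\eps_1/\eps\}t}E(Y),
\qquad\forall Y\in\cH,\ \forall t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $Y=(u,v,p)$ belong to the domain. We add Lemma \ref{lem:wave} to $\theta$
times Lemma \ref{lem:heat}, and we use $8e^\mu b^2p(0)^2\le mD$ and \eqref{CS}:
\begin{align*}
2\langle A_\eps Y,Y\rangle_E
&\le-\mu V+8e^\mu b^2p(0)^2+\theta d^2u(1)^2-\theta D\\
&\le-\big(\mu-\tfrac12\theta d^2\cosh\mu\big)V-(\theta-m)D\\
&\le-2\sigma\big(V+\theta\eps_1W\big)\le-2\sigma\min\{1,\eps_1/\eps\}E(Y).
\end{align*}

It remains to solve $A_\eps(u,v,p)=(f,g,r)$ for a given $(f,g,r)\in\cH$.
Necessarily $v=f$. Let $U$ and $P$ solve $U''=g$ and $P''=\eps r$ with zero
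Cauchy data at $x=0$. The conditions at $x=0$ say that $u=U+\alpha x$ and
$p=P+\beta h$ for some $\alpha,\beta\in\mathbb R$. The conditions at $x=1$ become
\[
\alpha-\frac bc\,\beta=-U'(1)-af(1),\qquad -d\alpha+\beta=dU(1)-P'(1).
\]
The determinant is $1-k$, and \eqref{H} gives $k^2<\mu e^{-2\mu}<1$. So there is
a unique solution, and it depends continuously on $(f,g,r)$. We conclude by (LP).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:any}}]
This is Proposition \ref{prop:generator}, since $\sqrt E$ is equivalent to the
norm of $\cH$.
\end{proof}

\section{Stability analysis for small $\eps$}\label{sec:small}

\subsection{Reduced order system}

The operator of \eqref{reduced} is $\bar A(u,v)=(v,u_{xx})$, defined on the
$(u,v)\in(H^2\cap H^1_L)\times H^1_L$ with $u_x(1)+av(1)=ku(1)$. On this domain,
Lemma \ref{lem:wave} and \eqref{CS} give
\[
2\langle\bar A(u,v),(u,v)\rangle_V\le-(\mu-4k^2e^\mu\cosh\mu)V=-\gamma V .
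\]
The equation $\bar A(u,v)=(f,g)$ is solved as above by $v=f$ and
$u=U+\alpha x$, where now $(1-k)\alpha=kU(1)-U'(1)-af(1)$. By (LP), system
\eqref{reduced} is well-posed in $H$, and
\begin{equation}\label{reduced-decay}
\norm{(\bar u(t),\bar u_t(t))}_H\le Ce^{-\sigma t}\norm{(\bar u_0,\bar u_1)}_H,
\qquad\forall t\ge0 .
\end{equation}

\subsection{Boundary-layer system}

The operator $-\partial_{xx}$ with the boundary conditions of \eqref{layer} is
associated with the form
\[
Q(q,r)=\int_0^1q_xr_x\,dx+cq(0)r(0),
\]
which is an equivalent inner product on $H^1$ because $c>0$. The embedding
$H^1\subset L^2$ is dense and compact. The spectral theorem thus provides an
orthonormal basis $(\varphi_n)_{n\ge1}$ of $L^2$, contained in $H^1$, and numbers
$0<\lambda_1\le\lambda_2\le\cdots$ with
\[
Q(q,\varphi_n)=\lambda_n\hat q_n\quad\forall q\in H^1,
\qquad\text{where }\hat q_n=(q,\varphi_n).
\]
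A function $q\in L^2$ belongs to $H^1$ if and only if
$\sum_n\lambda_n\hat q_n^2<\infty$, and this sum is then $Q(q,q)$. The mild
solution to \eqref{layer} is $\bar p(\tau)=S(\tau)\bar p_0$, where
$S(\tau)q=\sum_ne^{-\lambda_n\tau}\hat q_n\varphi_n$. In particular, for $j=0,1$,
the semigroup $S$ is strongly continuous on $H^j$ and
\begin{equation}\label{layer-decay}
\norm{S(\tau)q}_{H^j}\le Ce^{-\lambda_1\tau}\norm{q}_{H^j},\qquad\forall\tau\ge0 .
\end{equation}

\subsection{Full system}

Set $\eps^*=\min\{1,\eps_1,\lambda_1/(2\sigma)\}$. Theorems \ref{thm:small} and
\ref{thm:tikhonov} both rest on the following estimate.

\begin{proposition}\label{prop:key}
Let $\eps\in(0,\eps^*)$ and $(u_0,u_1,p_0)\in\cH$. Then
$w(t):=p(t)-S(t/\eps)p_0$ belongs to $C([0,\infty);H^1)$, and for all $t\ge0$,
\begin{equation}\label{key}
\norm{(u(t),u_t(t))}_H+\norm{w(t)}_{H^1}\le CNe^{-\sigma t},
\qquad N:=\norm{(u_0,u_1)}_H+\sqrt\eps\,\norm{p_0}.
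\end{equation}
\end{proposition}

\begin{proof}
Since $\eps<\eps_1$, inequality \eqref{decay} gives
$V(u(t),u_t(t))\le e^{-2\sigma t}E(u_0,u_1,p_0)\le CN^2e^{-2\sigma t}$. This
bounds the first term in \eqref{key}. By \eqref{CS}, it also shows that
$y(t):=u(1,t)$ satisfies $\abs{y(t)}\le Me^{-\sigma t}$ with $M=CN$.

Observe that $Q(h,q)=q(1)$ for every $q\in H^1$, so that
$\varphi_n(1)=\lambda_n\hat h_n$. For a strong solution, integration by parts
yields
\[
\eps\hat p_n'=(p_{xx},\varphi_n)=d\,y\,\varphi_n(1)-Q(p,\varphi_n)
=\lambda_n\big(d\,y\,\hat h_n-\hat p_n\big).
\]
Writing $\nu_n=\lambda_n/\eps$ and solving this scalar equation, we find
\[
\hat w_n(t)=d\,\hat h_n\int_0^t\nu_ne^{-\nu_n(t-s)}y(s)\,ds .
\]
Both sides depend continuously on the data in $\cH$, so the formula holds for
all mild solutions. As $\nu_n\ge2\sigma$, it follows that
\[
\abs{\hat w_n(t)}\le\abs{d\,\hat h_n}\,\frac{\nu_n}{\nu_n-\sigma}\,Me^{-\sigma t}
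\le2M\abs{d\,\hat h_n}\,e^{-\sigma t}.
\]
We square, multiply by $\lambda_n$ and sum over $n$ to get
$Q(w(t),w(t))\le4M^2d^2Q(h,h)e^{-2\sigma t}$, which completes the proof of
\eqref{key}. The same bound shows that $\sum_n\hat w_n(t)\varphi_n$ converges in
$H^1$ uniformly in $t$. Hence $w$ is continuous with values in $H^1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:small}}]
Write $p(t)=w(t)+S(t/\eps)p_0$ and apply Proposition \ref{prop:key} and
\eqref{layer-decay}, recalling that $\eps\le1$ and $\lambda_1/\eps\ge\sigma$.
\end{proof}

\section{Tikhonov theorem}\label{sec:tikhonov}

Under \eqref{smallness}, the solutions to be compared are already small, and the
triangle inequality is enough.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:tikhonov}}]
From \eqref{smallness} and $\abs{u_0(1)}\le\norm{u_0}_{H^1}$ we obtain, in turn,
\[
\norm{(u_0,u_1)}_H\le2K\eps^{3/2},\qquad
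\norm{p_0-\bar p_0}\le CK\eps^{3/2},\qquad \norm{p_0}\le CK\eps .
\]
Thus $N\le CK\eps^{3/2}$ in \eqref{key}. By \eqref{key} and
\eqref{reduced-decay}, both $(u(t),u_t(t))$ and $(\bar u(t),\bar u_t(t))$ have
norm at most $CK\eps^{3/2}e^{-\sigma t}$ in $H$. This bounds their difference.
For the heat component, we write
\[
p(t)-\bar p(t/\eps)-d\bar u(1,t)h=w(t)+S(t/\eps)(p_0-\bar p_0)-d\bar u(1,t)h .
\]
By \eqref{key}, \eqref{layer-decay} and \eqref{reduced-decay} respectively, each
of the three terms on the right has $L^2$ norm at most
$CK\eps^{3/2}e^{-\sigma t}$.
\end{proof}

\section{Conclusions and open problems}\label{sec:conclusion}

Under \eqref{H}, the stability results of \cite{ACM} follow from two
integrations by parts and one scalar ODE for each Fourier mode. The parameters
$b,c,d$ enter \eqref{H} only through the static gain $k=bd/c$. Some restriction
on $k$ is necessary, since for $k=1$ the pair $(u,p)=(x,dh)$ is a nonzero steady
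state. We do not claim that \eqref{H} is sharp.

Two questions are not treated here. The first is a Tikhonov approximation for
data of size one, about which Theorem \ref{thm:tikhonov}, like
\cite[Theorem 6]{ACM}, says nothing. The second is the coupling
$p_x(1,t)=du_t(1,t)$, raised in \cite[Section 5]{ACM}. The obstacle met there is
the time derivative of the flux. Lemma \ref{lem:heat} does not involve that
derivative, so it should be useful for this problem too.

\appendix
\section{Some useful inequalities}

\begin{lemma}\label{lem:CS}
The inequalities \eqref{CS} hold for all $(u,v)\in H$ and $p\in H^1$.
\end{lemma}

\begin{proof}
We have $2u(1)=\int_0^1\big((v+u_x)-(v-u_x)\big)dx$. By the Cauchy--Schwarz
inequality,
\[
4u(1)^2\le V(u,v)\int_0^1(e^{-\mu x}+e^{\mu x})\,dx\le2V(u,v)\cosh\mu .
\]
Similarly, since $1/h\le c$, the function $z=p/h$ satisfies
\[
\max_{[0,1]}z^2\le\Big(\abs{z(0)}+\int_0^1\abs{z_x}\,dx\Big)^2
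\le\Big(1+\int_0^1\frac{dx}{2h}\Big)D(p)\le\Big(1+\frac c2\Big)D(p).
\]
Hence $W(p)=\int_0^1hz^2\,dx\le(\frac12+\frac1c)(1+\frac c2)D(p)=D(p)/\kappa$.
\end{proof}

The last lemma is only used for the comparison in Remark \ref{rem:compare}.

\begin{lemma}\label{lem:parameters}
Let $a,c>0$. Then \eqref{S1} implies \eqref{H}. If one of the two alternatives
in \eqref{S2} also holds, then $\gamma>\mu/2$.
\end{lemma}

\begin{proof}
The upper bound on $\mu$ in \eqref{S1} is the first condition in \eqref{H}.
Since $2(\sinh\mu+2\cosh\mu)=3e^\mu+e^{-\mu}$ and $4(c-1)\le c^2$, the other two
bounds give
\[
k^2\le\frac{4(c-1)}{c^2}\cdot\frac{\mu}{3e^{2\mu}+1}
\le\frac{\mu}{3e^{2\mu}+1}<\frac{\mu}{2(1+e^{2\mu})},
\]
that is, $\gamma>0$. The second alternative in \eqref{S2} implies the first,
because it gives $c\ge1$ and $k^2\le\mu e^{-\mu}/(cF(\mu))$. Finally,
$e^\mu F(\mu)=6e^{2\mu}+4>4(1+e^{2\mu})$, so the first alternative gives
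$2k^2(1+e^{2\mu})<\mu/2$.
\end{proof}

\end{document}
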